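# The cost of a retraction in Riemannian trust-region methods, with sharp bounds for ill-conditioned matrix problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The choice of retraction is shown to change the order of the iteration complexity of the Riemannian trust-region method with exact Hessians. We consider a class of problems on a compact manifold with condition number $O(1/\delta)$ and initial error at most $\delta$. It contains eigenvalue and Procrustes problems with spectral gap $\delta$, started with an error that is a small multiple of $\delta$. If a smooth retraction follows geodesic paths to order exactly $q$ and the initial radius is small enough, the worst-case number of iterations is $\Theta(\delta^{-1/(2q+1)})$. With the exponential map it is bounded independently of $\delta$. The lower bound holds for every inner solver that achieves Cauchy decrease, and the upper bound for truncated CG with stopping exponent $\theta\ge1$.

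**Key words.** Optimization on manifolds, trust region, retraction, lower bound, truncated conjugate gradients, Givens rotations, eigenvalue problem, Procrustes problem.

## 1 Introduction

Many matrix computations amount to minimizing a smooth function over a set of subspaces or of orthogonal matrices. A standard tool for such problems is the Riemannian trust-region (RTR) method of Absil, Baker and Gallivan [ABG04, ABG07]. The method moves on the manifold by means of a retraction, which can be much cheaper than the exponential map. On the orthogonal group, [ABG04] recommends a second-order product of Givens rotations [CI01], and the QR factorization is another common choice.

The existing theory assigns almost no cost to this substitution. Global convergence and the local order $\min\{1+\theta,2\}$ are preserved [ABG04, ABG07]. Superlinear convergence extends to non-isolated minima under the Polyak–Łojasiewicz condition when $0<\theta<1$ [RB23]. In the complexity bounds of Boumal, Absil and Cartis [BAC19], and in those of Goyens and Royer [GR24] for strict saddle functions, admissible retractions differ only through constants. Higher-order retractions have been studied for use with higher-order models [GL26]. We know of no lower bound that separates one retraction from another for RTR. This paper gives such a bound and shows that it is sharp.

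The separation appears on ill-conditioned problems. When a spectral gap $\delta$ is small, the cost function has a narrow valley with slope of order $\delta$, and the floor of this valley is a geodesic. Suppose that a step of length $s$ along the floor is displaced sideways by $s^{q+1}$. The step gains $\delta s$ and loses $s^{2q+2}$, which suggests $s\lesssim\delta^{1/(2q+1)}$. We prove that no inner solver with Cauchy decrease can escape the resulting bound, on an open set of initial points independent of $\delta$. In general this requires the initial radius to be below a threshold, also independent of $\delta$. We then prove a matching upper bound for truncated CG with $\theta\ge1$, on a class of problems whose initial error is at most $\delta$.

The Procrustes problem on $SO(3)$ illustrates the result. Let the data matrix have positive determinant and singular values in $[\delta,1]$, and let the initial radius be less than $2\pi$. The table gives the worst-case number of iterations needed to reduce the error from a small fixed multiple of $\delta$ to a sufficiently smaller fixed multiple.

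| Retraction | Iterations |
|---|---|
| QR | $\Theta(\delta^{-1/3})$ |
| symmetric (second-order) Givens product | $\Theta(\delta^{-1/5})$ |
| exponential, Cayley, polar | $O(1)$ |

We also show that no finite product of Givens rotations with polynomial angles avoids a polynomial lower bound when the initial radius is small.

Slow progress in curved valleys of $\mathbb R^n$ is a familiar phenomenon; see Jarre [Jar13] for a lower bound that grows with the dimension. The closest work is that of Brooks [Bro23], who extends geodesic acceleration [TS12] of the Levenberg–Marquardt method. For methods of orders $q=1,\dots,4$ in a valley of width $1/K$, he measures iteration counts that grow as $K$ to the powers $0.660$, $0.392$, $0.265$ and $0.203$, whereas his heuristic predicts $1/(q+1)$. Our theorems do not cover his algorithm, but with $\delta=K^{-2}$ our exponents are $2/3$, $2/5$, $2/7$ and $2/9$. Our problem class is inspired by Bach's variant of self-concordance [Bac10]. The lower bound adapts the Łojasiewicz length argument for descent methods [AMA05].

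Section 2 fixes the setting. Section 3 analyzes one truncated CG step. The upper and lower bounds are proved in Section 4 and applied in Section 5. Section 6 concludes.

## 2 General setting

Let $M$ be a compact connected Riemannian manifold of dimension at least two. Let $R:TM\to M$ be a $C^\infty$ retraction, so that $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$. For a smooth cost function $f$ we write $f^*=\min f$ and
$$m_x(\eta)=f(x)+\langle g,\eta\rangle+\tfrac12\langle\eta,H\eta\rangle,\qquad g=\operatorname{grad}f(x),\quad H=\operatorname{Hess}f(x).$$

**Algorithm 1 (RTR, [ABG04]).** Fix $0<\Delta_0<\bar\Delta$ and $\rho'\in[0,\frac14)$. At iteration $k$, choose $\eta_k$ with $\|\eta_k\|\le\Delta_k$ and compute
$$\rho_k=\frac{f(x_k)-f(R_{x_k}\eta_k)}{m_{x_k}(0)-m_{x_k}(\eta_k)}.$$

- If $\rho_k<\frac14$, set $\Delta_{k+1}=\Delta_k/4$. If $\rho_k>\frac34$ and $\|\eta_k\|=\Delta_k$, set $\Delta_{k+1}=\min(2\Delta_k,\bar\Delta)$. Otherwise keep the radius.
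- If $\rho_k>\rho'$, accept the step and set $x_{k+1}=R_{x_k}\eta_k$. Otherwise set $x_{k+1}=x_k$.

If the gradient vanishes, the sequence is constant from then on. We call an iteration *good* if $\rho_k\ge\frac14$ and *poor* otherwise. The steps have *Cauchy decrease* if, for some fixed $c_1>0$,
$$m_{x_k}(0)-m_{x_k}(\eta_k)\ge c_1\|g_k\|\min(\Delta_k,\|g_k\|/\|H_k\|).\tag{1}$$

The relevant feature of a retraction is its sideways deviation from a geodesic. For small $\eta\ne0$, write
$$\mathrm{Exp}_x^{-1}(R_x\eta)=t(\eta)\,\eta+e(\eta),\qquad e(\eta)\perp\eta .$$

**Definition 2.1 (path order).** Let $q\ge1$ be an integer. The retraction has *path order at least $q$* if there is $b\ge1$ such that
$$|t(\eta)-1|\le b\|\eta\|,\qquad\|e(\eta)\|\le b\|\eta\|^{q+1}\qquad\text{whenever }0<\|\eta\|\le1/b.\tag{2}$$
It is *geodesic* if (2) holds with $e=0$ on this range. It *leaves a unit-speed geodesic $\gamma$ at order $q$* if, for some $c>0$, we have $\|e(s\dot\gamma(\tau))\|\ge c|s|^{q+1}$ for all small $|s|$ and $|\tau|$.

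Every retraction has path order at least one, and every second-order retraction has path order at least two.

If the path order is exactly $q$, then $R$ leaves some geodesic at order $q$. Indeed, Taylor's theorem gives $e(sv)=s^{q+1}\hat e(v,s)$ for unit vectors $v$, with $\hat e$ smooth. If $\hat e(\cdot,0)$ vanished identically, the path order would be at least $q+1$ by compactness. So we can choose $\dot\gamma(0)$ with $\hat e(\dot\gamma(0),0)\ne0$ and use continuity.

We next describe problems that may be ill-conditioned, but whose quadratic models are accurate in a relative sense along geodesics. Write $\|\eta\|_H^2=\langle\eta,H\eta\rangle$.

**Definition 2.2 (problem class).** Let $\Lambda\ge1$ and $0<\delta\le1$. A pair $(f,x_0)$ belongs to $\mathcal F(\Lambda,\delta)$ if $f(x_0)-f^*\le\delta$ and the following hold at every $x$ with $f(x)\le f(x_0)$:

1. $(\delta/\Lambda)\,\mathrm{id}\preceq H\preceq\Lambda\,\mathrm{id}$;
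2. $|f(\mathrm{Exp}_x\eta)-m_x(\eta)|\le\Lambda\|\eta\|\,\|\eta\|_H^2$ whenever $\|\eta\|\le1/\Lambda$;
3. some global minimizer lies within distance $1/(4\Lambda)$ of $x$.

Throughout,
$$a=\frac1{2q+1},$$
with the convention $a=0$ for geodesic retractions. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\delta$ or $k$.

## 3 Estimates for a trust-region step

In this section $(f,x_0)\in\mathcal F(\Lambda,\delta)$, $f(x)\le f(x_0)$ and $g\ne0$. The step $\eta$ is computed by truncated CG (tCG) with radius $\Delta\le\bar\Delta$ [Ste83, ABG04].

Since $H\succ0$, tCG follows the piecewise linear path through the CG iterates for $H\eta=-g$, starting from zero. The norm increases along this path. The method stops when it reaches norm $\Delta$ (a *boundary step*), or earlier at a CG iterate whose residual $r=g+H\eta$ satisfies
$$\|r\|\le\|g\|\min(\|g\|^\theta,\kappa)$$
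(an *interior step*). We always take $\theta\ge1$ and $0<\kappa<1$. Interior steps then have $\|r\|\le\|g\|^2$ and $r\perp\eta$.

We use a theorem of Yuan [Yua00]: *if $H\succ0$, the point where the CG path reaches norm $\Delta$ achieves at least half of the largest model decrease on the ball of radius $\Delta$.*

Put
$$s=\|\eta\|,\qquad D=m_x(0)-m_x(\eta),\qquad\nu=f(x)-f^*,\qquad u=\nu/\delta\le1 .$$

**Lemma 3.1.** *With constants depending only on $\Lambda$ and $\bar\Delta$:*

(a) $\|\eta\|_H^2\le-\langle g,\eta\rangle\le2D$, *and* $D\ge\frac12\|g\|\min(s,\|g\|/\Lambda)$.

(b) $s\le C\sqrt u$ *and* $D\ge c\,\delta\sqrt u\,s$. *For an interior step,* $D\ge c\nu$.

(c) *If $u<1/(64\Lambda^3)$, then $D\le2\nu$, and an interior step satisfies $\nu-D\le C\nu\sqrt u$.*

*Proof.* Write $\eta=\sum_i\tau_ip_i$, where the $p_i$ are the conjugate directions, $0\le\tau_i\le\alpha_i$, and $\langle g,p_i\rangle=-\alpha_i\|p_i\|_H^2$. This gives $\|\eta\|_H^2\le-\langle g,\eta\rangle$, hence $D\ge-\frac12\langle g,\eta\rangle$. If the first CG segment is truncated, then $D\ge\frac12\|g\|s$. Otherwise $D\ge\|g\|^2/(2\Lambda)$. This proves (a).

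Let $\eta^*=-H^{-1}g$ and $D^*=\frac12\|\eta^*\|_H^2\ge D$. Apply property 2 to $t\eta^*$ with $t=\min(1,1/(4\Lambda\|\eta^*\|))$. We obtain
$$\nu\ge2tD^*-\tfrac32t^2D^*\ge\tfrac12tD^*.$$
If $t<1$, property 1 gives $\nu\ge\delta t\|\eta^*\|^2/(4\Lambda)\ge\delta/(64\Lambda^3)$. Therefore
$$D^*\le2\nu\qquad\text{if }u<1/(64\Lambda^3).\tag{3}$$

Choose $\xi$ with $\|\xi\|\le1/(4\Lambda)$ and $f(\mathrm{Exp}_x\xi)=f^*$. Property 2 gives $-\nu\ge\langle g,\xi\rangle+\frac14\|\xi\|_H^2$. It follows that
$$m_x(0)-m_x(\xi/2)\ge\nu/2,\qquad\|\xi\|_H\le4\|\eta^*\|_H.\tag{4}$$
If $u<1/(64\Lambda^3)$, then (a), (3) and (4) bound $\|\eta\|_H^2$ and $\|\xi\|_H^2$ by $C\nu$. So $s$ and $\|\xi\|$ are at most $C\sqrt u$. For larger $u$ the same bounds follow from $s\le\bar\Delta$ and $\|\xi\|\le1$.

For a boundary step, Yuan's theorem, (4) and convexity of the model give
$$D\ge\tfrac14\nu\min(1,2s/\|\xi\|)\ge c\nu s/\sqrt u=c\,\delta\sqrt u\,s .$$
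For an interior step, convexity gives $m_x(\xi/2)\ge m_x(\eta)+\langle r,\xi/2\rangle$. Hence
$$\nu/2\le D+\|r\|\le D+\|g\|^2\le(1+2\Lambda)D.$$
Together with $s\le C\sqrt u$, this proves (b).

In the situation of (c), $D\le2\nu$ follows from (3). Property 2 gives $\nu\le D^*+\Lambda\|\xi\|\|\xi\|_H^2\le D^*+C\nu\sqrt u$. For an interior step we also have
$$D^*-D=\tfrac12\langle r,H^{-1}r\rangle\le\Lambda\|g\|^4/\delta\le C\nu u .\qquad\square$$

The next lemma identifies the step lengths for which the model remains reliable after retraction.

**Lemma 3.2.** *Let $R$ have path order at least $q$, or be geodesic, and put $\ell=(\delta\sqrt u)^a\le1$. There are constants $c_2$ and $C$, depending only on $\Lambda,\bar\Delta,b$, such that $s\le c_2\ell$ implies*
$$1-\rho\le Cs/\ell<\tfrac14 .$$

*Proof.* Write $R_x\eta=\mathrm{Exp}_x\zeta$ with $\zeta=t\eta+e$. For small $c_2$ we have $\|\zeta\|\le2s\le1/\Lambda$, and $\|\zeta\|_H^2\le C(D+\|e\|^2)$ by Lemma 3.1(a). Moreover,
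$$m_x(\zeta)-m_x(\eta)=(t-1)\langle g,\eta\rangle+\tfrac12(t^2-1)\|\eta\|_H^2+\langle g,e\rangle+t\langle H\eta,e\rangle+\tfrac12\|e\|_H^2 .$$
By Lemma 3.1(a), either $\|g\|\le C\sqrt D$ or $\|g\|\le2D/s$. In the second case $\|g\|\|e\|\le CsD$. Using (2) and property 2, we get in both cases
$$f(R_x\eta)-m_x(\eta)\le C\big(sD+\sqrt D\,\|e\|+\|e\|^2\big).$$
If $R$ is geodesic, then $e=0$. Otherwise Lemma 3.1(b) gives
$$\|e\|^2/D\le Cs^{2q+1}/(\delta\sqrt u)=C(s/\ell)^{2q+1}.$$
Divide by $D$ and take $c_2$ small. $\square$

## 4 Complexity analysis

### 4.1 Upper bound

**Theorem 4.1 (upper bound).** *Let $R$ have path order at least $q$, or be geodesic. Apply Algorithm 1 with tCG and $\theta\ge1$ to $(f,x_0)\in\mathcal F(\Lambda,\delta)$. For $0<\varepsilon\le\frac13$,*
$$f(x_k)-f^*\le\varepsilon\delta\qquad\text{whenever}\qquad k\ge C\big(\delta^{-a}+\log\log(1/\varepsilon)\big).$$
*The constant $C$ depends only on $\Lambda,b,\Delta_0,\bar\Delta$.*

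*Proof.* By the first inequality in (4), which does not require $g\neq0$, the gradient vanishes in the level set only at global minimizers. So we may assume that it never vanishes. The sequences $u_k$ and $\ell_k$ are nonincreasing, and so is
$$z_k=\sqrt{u_k}/\ell_k=\delta^{-a}u_k^{(1-a)/2}.$$
Note that $z_0\le\delta^{-a}$ and $(1-a)/2\ge\frac13$. By Lemma 3.2, the radius is reduced only when $\Delta_k>c_2\ell_k$. By induction,
$$\Delta_k\ge c_3\ell_k,\qquad c_3=\min(\Delta_0,c_2/4).\tag{5}$$

*Final phase.* Suppose that $z_k\le\bar z$ for a sufficiently small constant $\bar z$. Then $\sqrt{u_k}\le z_k$, and $s_k\le Cz_k\ell_k$ by Lemma 3.1(b). The step is therefore interior by (5), and it is accepted with $1-\rho_k\le Cz_k$. Lemma 3.1(c) gives
$$\nu_{k+1}=(\nu_k-D_k)+(1-\rho_k)D_k\le C\nu_kz_k .$$
Hence $z_{k+1}\le Cz_k^{4/3}$. For small $\bar z$, we reach $u_k\le z_k^2\le\varepsilon$ after $C(1+\log\log(1/\varepsilon))$ such iterations.

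*Initial phase.* An interior step has $D_k\ge c\nu_k$. By (5) and Lemma 3.1(b), a boundary step has $D_k\ge c\,\delta\sqrt{u_k}\,\ell_k=c\nu_k/z_k$. Every good iteration thus satisfies $u_{k+1}\le u_k(1-c\min(1,1/z_k))$, and so
$$z_{k+1}\le z_k-c\min(z_k,1).$$
Suppose that $z_k>\bar z$, and let $G$ and $P$ count the good and poor iterations before $k$. The last inequality gives $G\le C\delta^{-a}$. We also have $\ell_k=(\delta z_k)^{a/(1-a)}\ge c\delta^{2a}$. By (5),
$$c\delta^{2a}\le\Delta_k\le\Delta_02^G4^{-P}.$$
It follows that $P\le C\delta^{-a}$, so $k\le C\delta^{-a}$. $\square$

### 4.2 Lower bound

We now allow an arbitrary inner solver and make no convexity assumption on the models. In this subsection $q$ is finite.

**Definition 4.2 (valley).** A *valley* consists of a unit-speed geodesic $\gamma$ and smooth functions $f_0,h\ge0$ on $M$ such that:

1. $f_0(\gamma(\tau))=0$ for small $|\tau|$;
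2. $\operatorname{Hess}f_0(\gamma(0))$ is positive definite on $\dot\gamma(0)^\perp$;
3. $h(\gamma(0))=0<h(\gamma(\tau))$ for small $\tau\ne0$.

Its cost functions are $f_\delta=f_0+\delta h$ for $0<\delta\le1$. They have minimum zero.

Points near $\gamma(0)$ can be written as $x=\mathrm{Exp}_py$ with $p=\gamma(\tau)$ and $y\perp\dot\gamma(\tau)$. By Taylor's theorem,
$$c\|y\|^2\le f_0(x)\le C\|y\|^2,\qquad\|\operatorname{grad}f_0(x)\|\ge c\|y\|.\tag{6}$$
We assume the following *exit condition*, for some $\Delta_*>0$:
$$f_0\big(R_{\gamma(\tau)}(s\dot\gamma(\tau))\big)\ge c|s|^{2q+2}\qquad\text{for }|s|\le\Delta_*\text{ and all small }|\tau|.\tag{7}$$

If $R$ leaves $\gamma$ at order $q$, then (7) holds for small $\Delta_*$. Indeed, $\mathrm{Exp}_{\gamma(\tau)}$ is uniformly bi-Lipschitz near zero and maps the line $\mathbb R\dot\gamma(\tau)$ to $\gamma$. The retracted point is therefore at distance at least $c\|e\|$ from the local arc of $\gamma$, and (6) applies.

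Condition (7) concerns only steps that start on the floor of the valley and are tangent to it. The next lemma shows that tilting the step cannot compensate for the error of the retraction. Put $\beta=1/(2q+2)$, so that $(1+a)\beta=a$.

**Lemma 4.3.** *Under (7), there is a neighborhood $V$ of $\gamma(0)$ with the following property. Let $x\in V$ and $s=\|\eta\|\le\Delta_*$, and let $m_x$ be the model of $f_\delta$. If $m_x(\eta)\le m_x(0)$ and $f_\delta(R_x\eta)\le f_\delta(x)$, then*
$$s\le C\big(f_0(x)+\delta^{1+a}\big)^\beta .$$

*Proof.* Write $x=\mathrm{Exp}_py$ as above and identify $T_xM$ with $T_pM$ by parallel transport. Split $\eta=\xi+\zeta$, with $\xi$ tangent and $\zeta$ normal to $\gamma$. Let $H_0=\operatorname{Hess}f_0(p)$.

The gradient of $f_0$ vanishes along $\gamma$, so $\operatorname{Hess}f_0\,\dot\gamma=0$ there. Differentiating along the geodesic gives $(\nabla_{\dot\gamma}\operatorname{Hess}f_0)\dot\gamma=0$. By the Ricci identity, $\nabla^3f_0$ is fully symmetric at a critical point. Hence
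$$H_0\xi=0,\qquad\nabla^3f_0(p)[y,\xi,\xi]=0 .$$
Now expand
$$\operatorname{grad}f_0(x)=H_0y+O(\|y\|^2),\qquad\operatorname{Hess}f_0(x)=H_0+\nabla_y\operatorname{Hess}f_0(p)+O(\|y\|^2).$$
Since $s$ is bounded, we obtain
$$0\ge m_x(\eta)-m_x(0)\ge c\|\zeta\|^2-C\big(\|y\|\|\zeta\|+\|y\|^2+\delta s\big).$$
Therefore $\|\zeta\|^2\le C(f_0(x)+\delta s)$.

The function $\sqrt{f_0}$ is Lipschitz, because $f_0$ is smooth and nonnegative on a compact manifold. Also $\operatorname{dist}(R_x\eta,R_p\xi)\le C(\|y\|+\|\zeta\|)$, and descent implies $f_0(R_x\eta)\le f_0(x)+C\delta s$. With (7), these facts give
$$c\|\xi\|^{2q+2}\le f_0(R_p\xi)\le C(f_0(x)+\delta s).$$
Since $\|\zeta\|^{2q+2}\le C\|\zeta\|^2$, we conclude that $s^{2q+2}\le C(f_0(x)+\delta s)$. So either $s\le Cf_0(x)^\beta$ or $s\le C\delta^a$. $\square$

Longer steps remain possible higher up the walls of the valley. Cauchy decrease limits their total length.

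**Theorem 4.4 (lower bound).** *Consider a valley satisfying (7). Apply Algorithm 1 to $f_\delta$ with $\Delta_0\le\Delta_*$ and any steps satisfying (1). For each sufficiently small $\tau\ne0$, there are a neighborhood $U$ of $\bar x=\gamma(\tau)$ and a constant $c_0\in(0,1]$ such that, for all $\delta\in(0,1]$ and $x_0\in U$,*
$$f_\delta(x_k)\ge\tfrac12f_\delta(\bar x)=\tfrac12\delta h(\bar x)\qquad\text{for }0\le k\le c_0\,\delta^{-1/(2q+1)}.$$

*Proof.* Choose a ball $\mathcal B\subset V$ centered at $\bar x$ on which $h\ge\frac12h(\bar x)$, and take $U$ inside the concentric ball of half the radius. It suffices to prove by induction that $x_K\in\mathcal B$ and $\Delta_K\le\Delta_*$ for $K\le c_0\delta^{-a}$. Let $K\ge1$ and assume this for all $k<K$. Then $\delta^a\le c_0$, so $\delta$ is small when $c_0$ is.

Put $s_k=\|\eta_k\|$, $Z_k=f_0(x_k)+\delta^{1+a}$ and $\Phi_k=Z_k^\beta$.

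*Accepted steps.* Lemma 4.3 gives $s_k\le C\Phi_k$. Let $A_k>0$ be the decrease in $f_\delta$. Then $Z_{k+1}-Z_k\le-A_k+C\delta s_k$. Since $2\beta<1$ and $Z_k\ge\delta^{1+a}$,
$$\delta s_kZ_k^{\beta-1}\le C\delta Z_k^{2\beta-1}\le C\delta^a .$$
Concavity of $Z\mapsto Z^\beta$ now gives
$$\Phi_{k+1}\le\Phi_k-\beta Z_k^{\beta-1}A_k+C\delta^a.\tag{8}$$
Rejected steps leave $\Phi_k$ unchanged.

*Good iterations.* We claim that
$$\Phi_{k+1}\le\Phi_k-cs_k+C\delta^a.\tag{9}$$
If $f_0(x_k)<\delta^{1+a}$, then $s_k\le C\delta^a$, and (9) follows from (8). Otherwise $\sqrt{f_0(x_k)}\ge\delta^{2/3}$, and (6) gives
$$\|g_k\|\ge c\sqrt{f_0(x_k)}-C\delta\ge c\sqrt{Z_k}.$$
By (1) and $\rho_k\ge\frac14$, we have $A_k\ge c\sqrt{Z_k}\min(s_k,\sqrt{Z_k})$. Since $Z_k$ is bounded,
$$Z_k^{\beta-1}A_k\ge c\min\big(s_kZ_k^{\beta-1/2},\Phi_k\big)\ge cs_k .$$
This proves (9).

Sum (8) and (9), and put $\sigma=C(\Phi_0+K\delta^a)$ with $C$ large enough. Among the first $K$ iterations, every accepted step has length at most $\sigma$, and the good steps have total length at most $\sigma$.

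The radius increases only after a good boundary step, and then by at most the length of that step. Its total increase is thus at most $\sigma$, and
$$\Delta_K\le\max(\Delta_0,2\sigma).\tag{10}$$

*Poor iterations.* Some of these may be accepted. Let $k_1$ be the first index with $\Delta_{k_1}\le\sigma$, or $K$ if there is none before $K$.

Before $k_1$, no boundary step is accepted, so the radius never increases. The $j$th poor iteration in this range ($j=0,1,\dots$) contributes an accepted length of at most
$$\min(\sigma,4^{-j}\Delta_0)\le2^{-j}\sqrt{\sigma\Delta_0}.$$
From $k_1$ on, each poor iteration reduces the radius by at least $\frac34s_k$, and these reductions sum to at most $2\sigma$.

The total length of all accepted steps is consequently at most $4\sigma+2\sqrt{\sigma\Delta_0}$. Hence
$$\operatorname{dist}(x_K,x_0)\le C(\sigma+\sqrt\sigma).\tag{11}$$
Finally, $\sigma\le C(f_0(x_0)^\beta+2c_0)$. This is as small as we wish if $U$ and $c_0$ are small, independently of $\delta$ and $K$. Then (10) and (11) complete the induction. $\square$

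The two bounds match.

**Corollary 4.5 (sharpness).** *Let $R$ have path order at least $q$. Take a valley and a point $\bar x$ as in Theorem 4.4, and use tCG with $\theta\ge1$ and $\Delta_0\le\Delta_*$. Suppose that, for a fixed $\Lambda$ and all $\delta\in(0,1]$, a family $\mathcal G_\delta\subset\mathcal F(\Lambda,\delta)$ contains $(f_\delta,\bar x)$, up to an additive constant in the cost. Then:*

1. *For every sufficiently small fixed $\varepsilon$, the worst-case number of iterations over $\mathcal G_\delta$ to reach $f(x_k)-f^*\le\varepsilon\delta$ is $\Theta(\delta^{-1/(2q+1)})$.*
2. *The supremum of $f(x_k)-f^*$ over $\bigcup_\delta\mathcal G_\delta$ is $\Theta(k^{-(2q+1)})$.*

*Proof.* The tCG steps satisfy (1) with $c_1=\frac12$, so the first claim follows from Theorems 4.1 and 4.4. For the lower bound in the second claim, take $\delta=(c_0/k)^{2q+1}$.

For the upper bound, let $C$ be the constant of Theorem 4.1. If $k\le2C\delta^{-a}$, the error is at most $\delta\le(2C/k)^{2q+1}$. Otherwise that theorem bounds it by $\exp(-\exp(k/(2C)))$. $\square$

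## 5 Examples

We check membership in $\mathcal F(\Lambda,\delta)$ by writing the error as a sum of squares. In this section, initial points satisfy
$$f(x_0)-f^*\le\tfrac12\omega^2\delta\tag{12}$$
for a small constant $\omega$. Matrix norms are Frobenius norms unless marked otherwise.

**Lemma 5.1.** *Let $B\ge1$, $\Lambda=2B^2$ and $0<\omega\le1/(4\Lambda B)$, and assume (12). Suppose that each $x$ with $f(x)\le f(x_0)$ is within $B\omega$ of a global minimizer. Suppose also that, for each such $x$ and each $\eta$ with $s=\|\eta\|\le1/B$,*
$$f(\mathrm{Exp}_xt\eta)-f^*=\tfrac12\|F(t)\|^2\qquad(0\le t\le1),$$
*where $F$ is a smooth curve in a Euclidean space and $w=\|F'(0)\|$ satisfies*
$$\sqrt\delta\,s/B\le w\le Bs,\qquad\|F^{(j)}(t)\|\le Bs^{j-1}w\quad(j=1,2,3).\tag{13}$$
*Then $(f,x_0)\in\mathcal F(\Lambda,\delta)$.*

*Proof.* We have $s\|F(0)\|\le s\omega\sqrt\delta\le B\omega w$. Since $B^2\omega\le\frac12$, the quantity
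$$\langle\eta,H\eta\rangle=w^2+\langle F(0),F''(0)\rangle$$
lies between $\frac12w^2$ and $\frac32w^2$. This gives property 1.

Next, $s\|F(t)\|\le B\omega w+sBw\le2w$. The third derivative of $\frac12\|F\|^2$ is $3\langle F',F''\rangle+\langle F,F'''\rangle$, which is at most $5B^2sw^2$ in absolute value. Taylor's theorem gives property 2. Property 3 holds because $B\omega\le1/(4\Lambda)$. $\square$

In each example below, $B$ is independent of $\delta$ and of all sufficiently small $\omega$. In a valley, $\bar x=\gamma(\tau)$ satisfies (12) for every $\delta$ once $|\tau|$ is small.

### 5.1 An arbitrary manifold

**Theorem 5.2.** *Let $R$ be any smooth retraction of path order exactly $q$ on $M$. There are $\Lambda$ and $\Delta_*$ such that, for tCG with $\theta\ge1$ and $\Delta_0\le\Delta_*$, both conclusions of Corollary 4.5 hold with $\mathcal G_\delta=\mathcal F(\Lambda,\delta)$.*

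*Proof.* Let $\gamma$ be a geodesic that $R$ leaves at order $q$. Take Fermi coordinates $(\tau,y)$ around $\gamma(0)$, so that $\gamma$ is the axis $y=0$. Let $0\le\chi\le1$ be a cutoff supported in the chart and equal to one near $\gamma(0)$. Then
$$f_0=\tfrac12\chi\|y\|^2,\qquad h=\tfrac12\chi(\tau^2+\|y\|^2)+1-\chi$$
define a valley. For small $\omega$, every point satisfying (12) lies well inside $\{\chi=1\}$ and has $|\tau|\le\omega$ and $\|y\|\le\omega\sqrt\delta$.

Along a short geodesic of speed $s$ from such a point, take $F=(\sqrt\delta\,\tau,\sqrt{1+\delta}\,y)$. Then $w$ is comparable to $\sqrt\delta\,s+\|\dot y(0)\|$, and $|\tau^{(j)}|\le Cs^j$.

By the geodesic equation, $y^{(j)}$ is a homogeneous polynomial of degree $j$ in $(\dot\tau,\dot y)$, with coefficients smooth in $(\tau,y)$. It vanishes when $y=\dot y=0$, because the axis is a geodesic. Thus
$$\|y^{(j)}\|\le Cs^{j-1}(\|\dot y\|+s\|y\|).$$
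Gronwall's inequality bounds $\|\dot y\|+s\|y\|$ on $[0,1]$ by a constant times its initial value, hence by $Cw$. This proves (13), and Lemma 5.1 and Corollary 4.5 apply. $\square$

### 5.2 Extreme eigenspaces of a symmetric matrix

Represent the Grassmann manifold by the orthogonal projectors $P$ of rank $p$ in $\mathbb R^n$, with the Frobenius metric. Let $f(P)=\frac12\operatorname{trace}(AP)$, where $A$ is symmetric, $\|A\|_2\le1$, and the increasingly ordered eigenvalues satisfy $\lambda_{p+1}-\lambda_p\ge\delta$.

Let $P_*$ be the minimizer and $\bar\lambda=\frac12(\lambda_p+\lambda_{p+1})$. The matrix $S=(A-\bar\lambda I)(I-2P_*)$ is symmetric, commutes with $P_*$, and has spectrum in $[\delta/2,2]$. Expanding the square gives
$$f(P)-f^*=\tfrac12\|S^{1/2}(P-P_*)\|^2 .$$
The geodesic with initial velocity $\eta$ satisfies $2P(t)-I=(2P-I)\exp(-2tK)$, where $K$ is skew-symmetric and $\|K\|=\|\eta\|$. Hence
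$$P^{(j)}(t)=\eta(-2K)^{j-1}\exp(-2tK).$$
So $F=S^{1/2}(P(t)-P_*)$ satisfies (13). Condition (12) gives $\|P-P_*\|\le\sqrt2\,\omega$ on the level set. Lemma 5.1 applies with an absolute constant $B$, and Theorem 4.1 holds for all these problems.

Now let $p=1$ and $n\ge3$. Every geodesic rotates a unit vector $v_1$ toward an orthogonal unit vector $v_2$. It is the floor of the valley given by
$$A_\delta=(I-v_1v_1^T-v_2v_2^T)+\delta v_2v_2^T .$$
Corollary 4.5 therefore holds for the Rayleigh quotient with *every* smooth retraction of path order exactly $q$ on projective space, provided $\Delta_0$ is small.

### 5.3 The Procrustes problem

On $SO(n)$, $n\ge3$, let $f(Q)=-\operatorname{trace}(A^TQ)$, where $\det A>0$ and the singular values of $A$ lie in $[\delta,1]$. With the polar decomposition $A=SQ_*$,
$$f(Q)-f^*=\tfrac12\|S^{1/2}(Q-Q_*)\|^2 .$$
Along the geodesic $Q\exp(t\Omega)$, the corresponding curve has $F^{(j)}(t)=F'(0)\Omega^{j-1}\exp(t\Omega)$. Also $\|Q-Q_*\|\le\omega$ on the level set. Lemma 5.1 again applies with an absolute constant.

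Let $W$ be skew-symmetric of rank two, and let $\Pi$ be the orthogonal projector onto its range. The matrices $A_\delta=Q_*(I-\Pi+\delta\Pi)$ give a valley along $Q_*\exp(\tau W/\|W\|)$, with
$$f_0(Q)=\tfrac12\|(Q-Q_*)(I-\Pi)\|^2,\qquad h(Q)=\tfrac12\|(Q-Q_*)\Pi\|^2 .$$
On $SO(3)$ every geodesic has this form. So Corollary 4.5 holds there for every smooth retraction of path order exactly $q$, provided $\Delta_0$ is small.

For two standard retractions of the form $R_Q(Q\Omega)=Q\Psi(\Omega)$, we can check (7) for large radii as well. Let $G_{ij}$ have entry $1$ in position $(i,j)$, entry $-1$ in position $(j,i)$, and zeros elsewhere. Take $Q_*=I$, $W=G_{12}+G_{13}$ and $v=(0,1,-1,0,\dots,0)^T\in\ker W$. Then $\|W\|=2$, and
$$f_0(\exp(\tau W)Q)=f_0(Q)\ge\tfrac14\|Qv-v\|^2=\tfrac14\|Q^Tv-v\|^2.\tag{14}$$

*The QR retraction.* Here $\Psi(\Omega)$ is the orthogonal factor of $I+\Omega$, the triangular factor having positive diagonal. The first two columns of $I+tW$ are orthogonal, so the second column of $\Psi(tW)$ is $(t,1,0,\dots,0)^T/\sqrt{1+t^2}$. The second entry of $\Psi(tW)^Tv-v$ is therefore
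$$(1+t^2)^{-1/2}-1 .$$
By (14), condition (7) holds with $q=1$ for every $\Delta_*$.

*The symmetric Givens retraction.* Here $\Psi(\Omega)$ is the product of the rotations $\exp(\frac12\Omega_{ij}G_{ij})$, $i<j$, in lexicographic order, followed by the same rotations in reverse order. Since $\Psi(-\Omega)=\Psi(\Omega)^{-1}$, the map $\log\Psi$ is odd, so the retraction is second order. We have
$$\Psi(tW)=\exp(\tfrac t2G_{12})\exp(tG_{13})\exp(\tfrac t2G_{12}).$$
Multiplying out, the first entry of $\Psi(tW)^Tv-v$ is
$$\sin t\,\cos\tfrac t2\,\big(1-\cos\tfrac t2\big)=\tfrac18t^3+O(t^5),$$
which is nonzero for $0<|t|<\pi$. So (7) holds with $q=2$ for every $\Delta_*<2\pi$.

Corollary 4.5 now gives the following result.

**Theorem 5.3.** *Consider the Procrustes problems above, with initial points satisfying (12) for a small fixed $\omega$, and tCG with $\theta\ge1$. For small fixed $\varepsilon$, the worst-case number of iterations to reach error $\varepsilon\delta$ is:*

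- *$\Theta(\delta^{-1/3})$ with the QR retraction, for every $\Delta_0$;*
- *$\Theta(\delta^{-1/5})$ with the symmetric Givens retraction, for every $\Delta_0<2\pi$.*

On $SO(3)$, the Cayley map $(I-\Omega/2)^{-1}(I+\Omega/2)$ and the polar map $(I+\Omega)(I-\Omega^2)^{-1/2}$ are rotations about the axis of $\Omega$. They define geodesic retractions, so Theorem 4.1 applies with $a=0$. This completes the table in the introduction.

A longer Givens product can raise the path order, but the next result shows that it cannot be geodesic.

**Proposition 5.4.** *Let $n\ge3$, and let $R_Q(Q\Omega)=Q\Psi(\Omega)$ be a retraction with*
$$\Psi(\Omega)=\prod_{i=1}^m\exp(p_i(\Omega)X_i),$$
*where the $X_i$ are fixed skew-symmetric matrices and the $p_i$ are real polynomials. Then there is a unit-norm $W$ of rank two such that $R$ leaves $\exp(\tau W)$ at some finite order $q$. In particular, for small $\Delta_0$, Theorem 4.4 applies to a family of Procrustes problems.*

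*Proof.* Regard $\mathbb R^3$ as a coordinate subspace of $\mathbb R^n$. For $v\in\mathbb R^3$, let $\hat v$ be the matrix of the cross product with $v$, padded with zeros.

Suppose that the claim fails. By left invariance and analyticity, $e(s\hat v)=0$ for each $v\neq0$ and all small $s$. Then $\Psi(s\hat v)$ is a rotation about $v$ for small $s$. By analyticity in $s$, we get $\Psi(\hat v)v=v$ for all $v\in\mathbb R^3$.

Diagonalizing the $X_i$ gives a finite expansion
$$\Psi(\hat v)=C_0+\sum_{j\ge1}C_j\exp(\mathrm iP_j(v)).$$
Here the $C_j$ are constant matrices, and the $P_j$ are distinct nonzero real polynomials without constant term. Exponentials of polynomials whose pairwise differences are nonconstant are linearly independent over the polynomials. Hence $C_0v=v$ and $C_jv=0$ for all $j\ge1$ and $v\in\mathbb R^3$. Every $\Psi(\hat v)$ then acts as the identity on $\mathbb R^3$, which contradicts $\mathrm D\Psi(0)=\mathrm{id}$. $\square$

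### 5.4 Full symmetric eigenvalue decomposition

Consider the cost $f(Q)=\operatorname{trace}(Q^TAQN)$ of [ABG04, Section 5.1] on $SO(n)$, $n\ge3$. Fix a symmetric $N$ with eigenvalues $\mu_1>\dots>\mu_n$. Let $A$ be symmetric with $\|A\|_2\le n$ and gaps $d_i=\lambda_{i+1}-\lambda_i\ge\delta$. Constants may now depend on $n$ and $N$.

The hypotheses of Lemma 5.1 are invariant under isometries, so we may take $A$ and $N$ diagonal while checking them. Let $d'_j=\mu_j-\mu_{j+1}$, and let $E_i$ project onto the first $i$ coordinates. Substituting $A=\lambda_nI-\sum d_iE_i$ and $N=\mu_nI+\sum d'_jE_j$ gives
$$f(Q)-f^*=\sum_{j\le i}d_id'_j\|(I-E_i)QE_j\|^2+\sum_{j>i}d_id'_j\|E_iQ(I-E_j)\|^2=\tfrac12\|L(Q)\|^2\tag{15}$$
for a linear map $L$. Define a seminorm by
$$|X|^2=\sum_id_i\|E_iX-XE_i\|^2=\sum_{i,j}|\lambda_i-\lambda_j|X_{ij}^2 .$$
The product rule for commutators gives $|XY|\le|X|\,\|Y\|_2+\|X\|_2\,|Y|$.

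We have $\|L(X)\|\le C|X|$ for all $X$. If $X$ is orthogonal or skew-symmetric, its two off-diagonal blocks relative to $E_i$ have equal norms. The terms $j=i$ in (15) then give $\|L(X)\|\ge c|X|$.

On the level set, $|Q|\le C\omega\sqrt\delta$. So $Q$ is within $C\omega$ of a diagonal sign matrix, which is a minimizer. After multiplying on the left by this matrix, we may assume $\|Q-I\|\le C\omega$.

Let $\Omega$ be skew-symmetric with $s=\|\Omega\|\le1$. Then $\sqrt\delta\,s\le|\Omega|\le Cs$, so $s|Q|\le C\omega|\Omega|$ and $|(Q-I)\Omega|\le C\omega|\Omega|$. For small $\omega$, it follows that $w=\|L(Q\Omega)\|$ is comparable to $|\Omega|$. The product rule also gives $|\exp(t\Omega)|\le C|\Omega|$ for $0\le t\le1$, and
$$|Q\Omega^j\exp(t\Omega)|\le Cs^{j-1}|\Omega|\qquad(j=1,2,3).$$
This proves (13). Theorem 4.1 thus holds uniformly over all such $A$, however their eigenvalues are clustered.

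For the lower bound, let $A$ have the eigenvectors of $N$, with $d_1=\delta$ and $d_i=1$ for $i\ge2$. The terms of (15) with $i\ge2$ define $f_0$, and those with $i=1$ define $\delta h$. This is a valley whose floor consists of the rotations in the plane of the two leading eigenvectors of $N$.

Suppose that this plane is the range of $G_{12}+G_{13}$. The floor is then the one used in Section 5.3, and by (6) the exit conditions found there carry over for small $\Delta_*$. For such $N$ and small $\Delta_0$, the worst-case counts are again $\Theta(\delta^{-1/3})$ for QR and $\Theta(\delta^{-1/5})$ for the symmetric Givens product.

For diagonal $N$, both retractions follow this floor exactly, and we claim only the upper bound.

## 6 Conclusion

The convergence theorems of [ABG04] allow a cheap retraction to replace the exponential map. We have shown that this freedom does not extend to bounds that are uniform in the conditioning. On the class $\mathcal F(\Lambda,\delta)$, for a suitable $\Lambda$, a small initial radius and tCG with $\theta\ge1$, a retraction of path order exactly $q$ needs $\Theta(\delta^{-1/(2q+1)})$ outer iterations in the worst case. A geodesic retraction needs a number independent of $\delta$. The separation already occurs for $3\times3$ matrices, and no inner solver with Cauchy decrease removes it. Our bounds count outer iterations in exact arithmetic, and they do not cover modified Hessians or nonmonotone acceptance rules.
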